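# A short proof of recursive feasibility and practical stability for ellipsoidal tube model predictive control

Claude

*Autonomous unpublished manuscript*

## Summary

This work gives a short, self-contained proof of the main theorem of Parsi, Iannelli and Smith on ellipsoidal tube model predictive control (MPC). The theorem concerns linear systems with linear fractional uncertainty, bounded disturbances and compact polytopic constraints. It states that, if the offline design is feasible, then the feasible region of the online program is robustly invariant and the closed loop is input-to-state practically stable in it. The proof enlarges the last ellipsoid of a feasible tube to the terminal set, without changing any multiplier of the tube inclusions. The offline solution can then be appended as it stands. Only the evaluation of quadratic forms and the Cauchy–Schwarz inequality are needed. An example shows that the candidate solution in the original proof can be infeasible. It also shows that the feasible region need not be closed, so compactness in the original definition of stability has to be read as boundedness.

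**Keywords:** tube model predictive control, recursive feasibility, linear matrix inequalities, ellipsoidal sets

## 1 Introduction

A model predictive controller is defined only as long as its optimization problem remains feasible. The usual way to guarantee this is to discard the first step of a feasible solution and append a step of a terminal controller [2]. In tube MPC the predictions are sets, and in homothetic tube MPC they are translated and scaled copies of one shape [3,4]. The appended step must then be available from every copy that satisfies the terminal constraint.

This requirement is often imposed as an assumption on the terminal set [5,6]. Under such an assumption, Didier, Wabersich and Zeilinger [6, Theorem 3] take the terminal set itself as the new last set of the tube. For a different, ellipsoidal scheme based on second-order cone programs, Buerger and Cannon [7] meet the requirement by propagating the tube radius beyond the horizon.

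Parsi, Iannelli and Smith [1] use homothetic ellipsoids for systems with linear fractional uncertainty, and enforce each step of the tube by a linear matrix inequality (LMI). This LMI is only a sufficient condition for the set inclusion, so a proof of recursive feasibility must also supply its multipliers. The argument in [1] derives the LMIs through the S-procedure and Schur complements [8]. It then uses the necessity part of the S-procedure to obtain multipliers that steer an arbitrary copy inside the terminal set back into the terminal set [1, Proposition 4]. That proposition is the closest earlier work, and we know of no other proof of the main result, [1, Theorem 1].

In this work, the last ellipsoid is enlarged to the terminal set *before* the tube is shifted. This has three advantages. First, the appended step is always the same, namely the offline solution, so no tube multipliers have to be constructed. Second, no equivalence between LMIs and set inclusions is needed. Each implication that is used follows from one test vector, which amounts to writing out the elementary direction of the S-procedure. Third, the argument replaces the candidate solution printed in [1], which can be infeasible (Section 5.1). The shift is the standard one, and the final passage from invariance to practical stability is that of [1].

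### 1.1 Notation

For $Q\succ0$, let $\|x\|_Q^2=x^\top Qx$. The Euclidean norm is $\|\cdot\|$, the $i$th row of $A$ is $[A]_i$, and $\mathbf 1$ is a vector of ones. Stacked column vectors are written $(a,b,\dots)$, and $\star$ marks a block determined by symmetry. To *test* $M\preccurlyeq0$ with $\xi$ means to use the inequality $\xi^\top M\xi\le0$. Numbered references to [1] are to its arXiv version.

## 2 Problem formulation

The system is

$$
x^+=Ax+Bu+B_pp+B_ww,\qquad q=C_qx+D_uu+D_ww,\qquad p=\Delta q, \tag{1}
$$

where $x^+$ is the successor of the state $x$ under the input $u$. The pair $(\Delta,w)$ may change at every time step. It is *admissible* if $\Delta=\operatorname{diag}\{\Delta^1,\dots,\Delta^\delta\}$, with square blocks of prescribed sizes, and

$$
\Delta^\top P_\Delta\Delta\preccurlyeq I,\qquad \|w\|_{P_w}\le1, \tag{2}
$$

where $P_\Delta,P_w\succ0$. The constraint set $\mathcal C=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$ is compact. The horizon $N\ge1$ and the weights $Q_x,Q_u,P_C\succ0$ are arbitrary. In particular, $P_C$ may be the terminal weight computed in [1].

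## 3 MPC components

This section states the constraints of the controller in [1] and proves the three facts about them that the theorem requires.

### 3.1 Parameterization of control inputs and state tube

A shape matrix $P\succ0$ and a gain $K$ are fixed offline. The tube consists of ellipsoids

$$
\mathcal X(z,\alpha)=\{x\mid\|x-z\|_P\le\alpha\},\qquad\alpha>0,
$$

and the terminal set is $\mathcal X_T=\mathcal X(0,1)$.

The variables of one prediction step are collected in a *stage* $s=(z,\alpha,v,\tau_1,T,\tau_3)$. It describes the ellipsoid $\mathcal X(z,\alpha)$ and the input $u=K(x-z)+v$ used on it. The remaining entries are multipliers: $\tau_1,\tau_3>0$ and $T=\operatorname{diag}\{t_1I,\dots,t_\delta I\}\succ0$, partitioned like $\Delta$.

### 3.2 Tube constraints

The state and input constraints on a stage are [1, (29)]

$$
Fz+Gv+\alpha\bar f\le\mathbf 1,\qquad [\bar f]_i=\max_{\|e\|_P\le1}[F+GK]_ie. \tag{3}
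$$

For $x=z+\alpha e\in\mathcal X(z,\alpha)$ they give $Fx+Gu=Fz+Gv+\alpha(F+GK)e\le\mathbf 1$, so $(x,u)\in\mathcal C$.

A stage is linked to the next ellipsoid $\mathcal X(z^+,\alpha^+)$ by the LMI $M(s;z^+,\alpha^+)\preccurlyeq0$ [1, (14)], where

$$
M(s;z^+,\alpha^+)=
\begin{bmatrix}
-\tau_1P&0&0&0&\alpha(A+BK)^\top&\alpha(C_q+D_uK)^\top\\
\star&-TP_\Delta&0&0&TB_p^\top&0\\
\star&\star&-\tau_3P_w&0&B_w^\top&D_w^\top\\
\star&\star&\star&\tau_1+\tau_3-\alpha^+&(Az+Bv-z^+)^\top&(C_qz+D_uv)^\top\\
\star&\star&\star&\star&-\alpha^+P^{-1}&0\\
\star&\star&\star&\star&\star&-T
\end{bmatrix}. \tag{4}
$$

As in [1], writing this LMI presupposes that $TP_\Delta$ is symmetric, that is, that $T$ commutes with $P_\Delta$. This is automatic when $P_\Delta$ has the block structure of $\Delta$.

**Proposition 1.** *Let $M(s;z^+,\alpha^+)\preccurlyeq0$.*

*(i) If $x\in\mathcal X(z,\alpha)$, $u=K(x-z)+v$ and $(\Delta,w)$ is admissible, then $x^+\in\mathcal X(z^+,\alpha^+)$.*

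*(ii) If $\|z^+\|_P+\alpha^+\le1$, then $M(s;0,1)\preccurlyeq0$.*

*Proof.* (i) Write $x=z+\alpha e$ and $x^+=z^++\alpha^+e^+$, and test the LMI with

$$
(e,\;T^{-1}p,\;w,\;1,\;Pe^+,\;T^{-1}q).
$$

By (1), the off-diagonal blocks contribute

$$
2(Pe^+)^\top(x^+-z^+)+2(T^{-1}q)^\top q=2\alpha^+\|e^+\|_P^2+2q^\top T^{-1}q.
$$

Adding the diagonal blocks gives

$$
\tau_1(1-\|e\|_P^2)+\tau_3(1-\|w\|_{P_w}^2)+\big(q^\top T^{-1}q-p^\top P_\Delta T^{-1}p\big)+\alpha^+(\|e^+\|_P^2-1)\le0.
$$

The first two terms are nonnegative. Since $T$ commutes with $\Delta$ and $P_\Delta$, the third equals $\tilde q^\top(I-\Delta^\top P_\Delta\Delta)\tilde q$ with $\tilde q=T^{-1/2}q$, which is nonnegative by (2). Hence $\|e^+\|_P\le1$.

(ii) The difference $M(s;0,1)-M(s;z^+,\alpha^+)$ vanishes outside the principal submatrix formed by blocks four and five, where it equals

$$
\begin{bmatrix}-(1-\alpha^+)&(z^+)^\top\\ \star&-(1-\alpha^+)P^{-1}\end{bmatrix}.
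$$

By the Cauchy–Schwarz inequality, its quadratic form at any $(r,Py)$ satisfies

$$
2r\,(z^+)^\top Py-(1-\alpha^+)(r^2+\|y\|_P^2)\le(\|z^+\|_P+\alpha^+-1)(r^2+\|y\|_P^2)\le0. \tag{5}
$$

Thus $M(s;0,1)\preccurlyeq M(s;z^+,\alpha^+)\preccurlyeq0$. ∎

### 3.3 Cost function and terminal constraint

The other three online LMIs are instances of the matrix

$$
S_{H,Q}(h,\alpha,\tau,\gamma)=
\begin{bmatrix}
-\tau P&0&\tau H^\top&0\\
\star&-\gamma&h^\top&\alpha\\
\star&\star&-Q^{-1}&0\\
\star&\star&\star&-\tau
\end{bmatrix}.
$$

With $H_K=\begin{bmatrix}I\\K\end{bmatrix}$ and $Q_{xu}=\operatorname{diag}\{Q_x,Q_u\}$, they are

$$
S_{H_K,Q_{xu}}\big((z,v),\alpha,\tau_4,\gamma\big)\preccurlyeq0\qquad\text{(stage cost)}, \tag{6}
$$

$$
S_{-I,P_C}(z,\alpha,\tau_{2,T},\gamma_T)\preccurlyeq0\qquad\text{(terminal cost)}, \tag{7}
$$

$$
S_{I,P}(z,\alpha,\tau_{1,T},1)\preccurlyeq0\qquad\text{(terminal constraint)}. \tag{8}
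$$

These are (32a), (33a) and (30) of [1], the last with its final two block rows and columns exchanged. A stage is called *valid* if it satisfies (3), and (6) for some $\tau_4,\gamma>0$. A pair $(z,\alpha)$ is called *terminal* if it satisfies (7) and (8) for some $\tau_{1,T},\tau_{2,T},\gamma_T>0$.

**Proposition 2.**

*(i) Every terminal pair satisfies $\|z\|_P+\alpha\le1$.*

*(ii) If $Q\succ0$, $\tau>0$ and $\tau H^\top QH\preccurlyeq P$, then $S_{H,Q}(0,1,\tau,1/\tau)\preccurlyeq0$.*

*Proof.* (i) Write $z=\|z\|_P\,\eta$ with $\|\eta\|_P=1$. Testing (8) with $(\eta,1,P\eta,1)$ gives $2(\|z\|_P+\alpha-1)\le0$, because the terms containing $\tau_{1,T}$ cancel.

(ii) The quadratic form at $(a,r,y,b)$ equals

$$
-\tau a^\top(P-\tau H^\top QH)a-\|y-\tau QHa\|_{Q^{-1}}^2-(r-\tau b)^2/\tau,
$$

which is nonpositive. ∎

### 3.4 Offline design

The offline problem [1, Section 3.4] minimizes $-\log\det P^{-1}$ over $P^{-1}\succ0$, $Y=KP^{-1}$ and multipliers $\tau_{1,O},T_O,\tau_{3,O}$ of the kind described in Section 3.1. Its constraints are

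$$
\begin{bmatrix}
-\tau_{1,O}P^{-1}&0&0&(AP^{-1}+BY)^\top&(C_qP^{-1}+D_uY)^\top\\
\star&-T_OP_\Delta&0&T_OB_p^\top&0\\
\star&\star&-\tau_{3,O}P_w&B_w^\top&D_w^\top\\
\star&\star&\star&-P^{-1}&0\\
\star&\star&\star&\star&-T_O
\end{bmatrix}\preccurlyeq0,\qquad \tau_{1,O}+\tau_{3,O}\le1, \tag{9}
$$

$$
\begin{bmatrix}-1&[FP^{-1}+GY]_i\\ \star&-P^{-1}\end{bmatrix}\preccurlyeq0\qquad\text{for every row }i. \tag{10}
$$

A solution of these constraints is a stage that can follow itself.

**Proposition 3.** *Let (9) and (10) hold, and put $s_O=(0,1,0,\tau_{1,O},T_O,\tau_{3,O})$. Then $M(s_O;0,1)\preccurlyeq0$, the stage $s_O$ is valid, and the pair $(0,1)$ is terminal.*

*Proof.* The fourth block row and column of $M(s_O;0,1)$ vanish except for the diagonal entry $\tau_{1,O}+\tau_{3,O}-1\le0$. The remaining blocks form the matrix in (9), multiplied on both sides by $\operatorname{diag}\{P,I,I,I,I\}$. Hence $M(s_O;0,1)\preccurlyeq0$.

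Testing (10) with $(1,Pe)$ gives $2[F+GK]_ie\le1+\|e\|_P^2$. Therefore $\bar f\le\mathbf 1$, which is (3) for $s_O$. Proposition 2(ii) gives (6) and (7) when $\tau$ is small enough, and (8) when $\tau=1$. ∎

## 4 Ellipsoidal tube MPC

A *plan for $x$* is a list $(s_0,\dots,s_{N-1};z_N,\alpha_N)$ of $N$ valid stages and a terminal pair such that

$$
x\in\mathcal X(z_0,\alpha_0),\qquad M(s_l;z_{l+1},\alpha_{l+1})\preccurlyeq0\quad(0\le l\le N-1). \tag{11}
$$

Here $z_l,\alpha_l,v_l$ denote the entries of $s_l$ for $l<N$. Plans, together with their scalars in (6)–(8), are exactly the feasible points of the online program of [1]. Let $\mathbb X_N$ be its feasible region, the set of states that have a plan.

At time $k$, the controller minimizes $\sum_{l=0}^{N-1}\gamma_l+\gamma_T$ over the feasible points for $x_k$ and applies

$$
u_k=K(x_k-z_0)+v_0. \tag{12}
$$

The result below allows any plan to be used in (12), so it does not depend on the minimum being attained.

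### 4.1 Recursive feasibility and stability

**Definition 1** (cf. [1,9]). Let $\mathbb X$ be a bounded set with the origin in its interior. The closed loop is *input-to-state practically stable (ISpS) in $\mathbb X$* if $\mathbb X$ is robustly positively invariant and there are a $\mathscr{KL}$ function $\beta$, a $\mathscr K$ function $\sigma$ and a constant $c\ge0$ such that

$$
\|x_k\|\le\beta(\|x_0\|,k)+\sigma\Big(\max_{j<k}\|w_j\|\Big)+c \tag{13}
$$

for all $x_0\in\mathbb X$, all $k>0$ and all admissible sequences $(\Delta_j,w_j)$.

In [1], the definition is phrased for compact sets and is applied to $\mathbb X_N$ without a proof of closedness. The two versions coincide whenever $\mathbb X_N$ is closed. Section 5.2 shows that closedness can fail, so it cannot be part of the conclusion.

**Theorem 1** ([1, Theorem 1]). *In the setting of Section 2, let $P$ and $K$ come from a feasible solution of the offline problem (9)–(10). For every $x_0\in\mathbb X_N$ and every admissible sequence $(\Delta_k,w_k)$, the closed loop (1), (12) satisfies $x_k\in\mathbb X_N$ and $(x_k,u_k)\in\mathcal C$ for all $k\ge0$. In particular, the online program is feasible at all times. Moreover, the closed loop is ISpS in $\mathbb X_N$.*

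*Proof.* Let $(s_0,\dots,s_{N-1};z_N,\alpha_N)$ be the plan used at $x_k$. Propositions 2(i) and 1(ii) give $M(s_{N-1};0,1)\preccurlyeq0$, and $(0,1)$ is terminal by Proposition 3. We may therefore assume that

$$
(z_N,\alpha_N)=(0,1),
$$

since this replacement changes no stage, and hence does not change $u_k$.

Proposition 1(i) now gives $x_{k+1}\in\mathcal X(z_1,\alpha_1)$. The plan ends at the ellipsoid of $s_O$, so by Proposition 3,

$$
(s_1,\dots,s_{N-1},s_O;\,0,1)
$$

is a plan for $x_{k+1}$. For $N=1$ this list is $(s_O;0,1)$. By induction, $x_k\in\mathbb X_N$ for all $k$, and (3) gives $(x_k,u_k)\in\mathcal C$.

The list $(s_O,\dots,s_O;0,1)$ is a plan for every $x\in\mathcal X_T$, so the origin is interior to $\mathbb X_N$. By (3), $\mathbb X_N$ lies in the projection of the compact set $\mathcal C$ onto the state space. Hence $c=\sup_{x\in\mathbb X_N}\|x\|$ is finite, and (13) holds with this $c$, $\beta(r,k)=2^{-k}r$ and $\sigma(r)=r$. ∎

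The constant $c$ is the one used in [1]. In both proofs, the stability estimate expresses only that the trajectory remains in a bounded region.

## 5 Example

One system justifies both remarks made above about [1]. The proof of Theorem 1 does not depend on this section.

Take two states, one input, $N=1$ and $\mathcal C=[-1,1]^3$, with

$$
x^+=\tfrac12x+\tfrac14w,\qquad\|w\|\le1.
$$

Thus $B,B_p,C_q,D_u,D_w$ are zero. Let $P_\Delta=Q_u=1$, $Q_x=I$, $P=I$ and $K=0$, and let $P_C=\frac43I$, the undisturbed cost-to-go matrix.

For the stage $s=(z,\alpha,0,\frac\alpha2,1,\frac14)$, the quadratic form of $M(s;\frac z2,\frac\alpha2+\frac14)$ at $(e,\rho,w,r,y,b)$ is

$$
-\tfrac\alpha2\|e-y\|^2-\tfrac14\|w-y\|^2-\rho^2-b^2\le0. \tag{14}
$$

With $\alpha=1$ and an additional term $-\frac14\|y\|^2$, the same expression verifies (9) for the multipliers $(\frac12,1,\frac14)$. Condition (10) is immediate. The design is optimal, since the unit disc is the ellipse of largest area in the square.

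Constraint (8) holds with $\tau_{1,T}=\alpha$ whenever $\|z\|+\alpha\le1$. Indeed, its quadratic form at $(a,r,y,b)$ is then

$$
-\alpha\|a-y\|^2-\alpha(r-b)^2+2rz^\top y-(1-\alpha)(r^2+\|y\|^2),
$$

which is nonpositive as in (5).

### 5.1 The original candidate can be infeasible

At $x=(\frac14,0)$, (14) yields a plan with $z_0=z_1=0$, $\alpha_0=\frac14$ and $\alpha_1=\frac38$. Its cost LMIs hold with $(\tau_4,\gamma_0)=(1,\frac1{16})$ and $(\tau_{2,T},\gamma_T)=(\frac34,\frac3{16})$.

This plan is optimal. Testing $S_{H,Q}\preccurlyeq0$ with $(\xi/\tau,1,Q(h+H\xi),\alpha/\tau)$ shows that $\gamma\ge\|h+H\xi\|_Q^2$ whenever $\|\xi\|_P\le\alpha$. Every plan for $x$ contains $x$ in its first ellipsoid and the successor $(\frac38,0)$ in its last. Therefore $\gamma_0\ge\frac1{16}$ and $\gamma_T\ge\frac3{16}$.

The candidate in the proof of [1, Theorem 1] appends the ellipsoid $\mathcal X((A+BK)z_N,\alpha_N)$. Here it would link $\mathcal X(0,\frac38)$ to itself. However, $(\frac38,0)$ has the successor $(\frac7{16},0)$, which lies outside that ellipsoid. By Proposition 1(i), no choice of multipliers makes this candidate feasible.

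### 5.2 The feasible region need not be closed

For $x\in(-1,1)^2$, use (14) with $z_0=x$ and a small $\alpha_0>0$. Then (3) holds. So does (8), because

$$
\|z_1\|+\alpha_1\le\tfrac{\sqrt2}2+\tfrac14+\tfrac{\alpha_0}2\le1.
$$

With $\tau_4=\tau_{2,T}=\frac12$, the matrices in (6) and (7) are negative definite once their second block row and column are removed. These LMIs therefore hold for large $\gamma_0$ and $\gamma_T$. Hence $(-1,1)^2\subseteq\mathbb X_1$.

On the other hand, (3) bounds both coordinates of $z_0$ by $1-\alpha_0$ in any plan, so $\|(1,1)-z_0\|\ge\sqrt2\,\alpha_0>\alpha_0$. The corner $(1,1)$ thus has no plan, and $\mathbb X_1$ is not closed.

## 6 Conclusion and outlook

The recursive feasibility and practical stability theorem of [1] follows from a monotonicity property of its tube LMI: a target ellipsoid inside the terminal set can be replaced by the terminal set with the multipliers unchanged. One fixed stage then extends every plan, and the controller needs no modification. Enlarging the last ellipsoid may increase the predicted cost, so the argument gives no decrease of the value function. Obtaining a smaller constant in (13) is a separate question, which is not addressed here.
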